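\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\size}{size}

\title{Joint LAD Estimation in Partial Linear Models with Sparse DNNs:\\ Sharp Rates and the Size Threshold for Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the slope obtained by minimizing the Least Absolute Deviation (LAD) loss jointly over a linear term and a sparse Deep Neural Network (DNN). The usual argument declares this estimator root-$N$ normal once the network converges faster than $N^{-1/4}$. We show that this rule is false. The error is governed instead by the square root of the marginal price of one weight. Suppose that the nuisance functions are compositional with smoothness ratio $\alpha>1/2$. First, with a budget of $s\le N^{1/2-c}$ weights, the error is at most $N^{-1/2}+s^{-\alpha-1/2}$, up to logarithms, for all but a vanishing fraction of budgets. The exponent cannot be improved, even with Gaussian errors and an arbitrarily large smoothness ratio for the regression of the linear covariate on the others. Second, with an $\ell_0$ penalty of level $\lambda$ and depth $L$, the worst-case error has exact order $\sqrt{\lambda L}$, which exceeds $N^{-1/2}$ at the standard penalty levels. Third, polylogarithmically many unpenalized polynomial terms restore asymptotic normality, and the resulting threshold on the budget is $N^{1/(2\alpha+1)}$. One tuning of the penalized estimator then works for every composition class with $\alpha>1/2$, without debiasing, sample splitting or assumptions on the tangent space of the network.
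\end{abstract}

\section{Introduction}

Partial Linear Models (PLMs) combine a few interpretable coefficients with a flexible adjustment for the remaining covariates. We consider
\begin{equation}\label{plm}
Y=\beta_0^\top X+g_0(Z)+\varepsilon,\qquad X\in\mathbb R^d,\quad Z\in\mathbb R^l,
\end{equation}
where $\varepsilon$ has conditional median zero. From $N$ independent observations, Feng \textit{et al.} (2025) \cite{feng} estimate both components at once by minimizing
\[
L_N(\beta,g)=\frac1N\sum_{i=1}^N|Y_i-\beta^\top X_i-g(Z_i)|
\]
over ReLU networks $g$. Sparsity is enforced by a budget on the number of nonzero weights or by a penalty. By Schmidt-Hieber (2020) \cite{sh}, networks with about $N^{1/(2\alpha+1)}$ weights estimate a compositional function of smoothness ratio $\alpha$ at the rate $r_N=N^{-\alpha/(2\alpha+1)}$, up to logarithms. If $\alpha>1/2$, then $r_N=o(N^{-1/4})$, and Theorem 3 of \cite{feng} asserts that $\sqrt N(\hat\beta-\beta_0)$ is asymptotically normal. The argument follows Zhong \textit{et al.} (2022) \cite{zmw} on the Cox model and Zhong and Wang (2024) \cite{zw} on quantile regression.

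Its central step differentiates the criterion along the path $(\hat\beta+t,\hat g-t^\top\varphi^*)$, where $\varphi^*$ is a weighted regression of $X$ on $Z$. In a linear sieve one may replace $\varphi^*$ by its projection, and the bias is a product of two approximation errors; see Chen (1988) \cite{chen} and Donald and Newey (1994) \cite{dn}. A network that has spent its budget need not be able to move in this direction, however well another network approximates $\varphi^*$. Yan \textit{et al.} (2025) \cite{ycy} pointed out that earlier results rest on an assumption about the tangent space of the fitted network, and they stated root-$N$ consistency of the joint estimator as an open problem. Their own positive results concern very wide networks in the kernel regime. The other established route replaces the joint fit by a debiased estimator; see Chernozhukov \textit{et al.} (2018) \cite{dml}, Gu \textit{et al.} (2026) \cite{gycf} and Gu (2026) \cite{gu}.

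These works leave two questions about sparse networks.
\begin{itemize}
\item How fast does the jointly fitted slope converge, and does an $o(N^{-1/4})$ nuisance rate make it root-$N$ consistent?
\item Can a single joint fit be asymptotically normal while adapting to compositional structure?
\end{itemize}
We answer both for model \eqref{plm}. The contributions are as follows.
\begin{itemize}
\item We prove that $\hat\beta$ differs from the usual linear statistic by at most the square root of the marginal price of a weight, up to logarithms and second-order terms (Theorems \ref{expansion} and \ref{price}).
\item For budgets $s=N^{\kappa}$, $\kappa<1/2$, the sharp error exponent over classes of ratio $\alpha$ is $\min\{1/2,\kappa(\alpha+1/2)\}$ (Theorem \ref{constrained}). Thus for $1/(4\alpha)<\kappa<1/(2\alpha+1)$ the network converges faster than $N^{-1/4}$, while the slope can miss the root-$N$ rate by a power of $N$. This happens at fixed distributions that satisfy all assumptions of \cite{feng}.
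\item For the $\ell_0$ penalty, the worst-case error has exact order $\sqrt{\lambda L}$ (Theorem \ref{penalized}). At the standard tuning this is $N^{-1/2}\log^{3/2}N$.
\item Adding unpenalized polynomials of polylogarithmic degree gives asymptotic normality, uniformly over the model (Theorem \ref{normal}). For the penalized estimator, some power of $\log N$ is also necessary.
\end{itemize}

Several ingredients have antecedents. B{\l}asiok \textit{et al.} (2024) \cite{blasiok} observed, in work on multicalibration, that for most sizes a loss-minimizing network gains little from attaching a small network. We combine this observation with chaining. The lower bound in Theorem \ref{penalized} uses the model selection effect of Leeb and P\"otscher (2008) \cite{lp}. Leaving coarse components unpenalized is familiar from plug-in properties of adaptive estimators; see Bickel and Ritov (2003) \cite{br} and Gin\'e and Nickl (2009) \cite{gn}. Rice (1986) \cite{rice} found a need for undersmoothing in partial splines, caused there by shrinkage. The lower bound in Theorem \ref{constrained} has a different source. The function $g_0$ contains more cheap components than the network can hold, and $\varphi^*$ contains one of them chosen at random.

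\section{Preliminaries}

\textbf{Notation:} We write $V=(X,Z)$, and $P$ and $\PN$ for the true and empirical measures. The $L^2(P)$, supremum and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_\infty$ and $|\cdot|$. We set $\sgn(t)=1$ for $t\ge0$ and $-1$ otherwise. Constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constants of the model. The relation $a\approx b$ means $a/b=N^{o(1)}$, and $a\ll b$ means that $a/b$ is bounded by a negative power of $N$. ``With high probability'' (w.h.p.) means with probability tending to one, uniformly over the model. The sample size is always taken sufficiently large.

\begin{definition}[Composition class, \cite{sh}]
The class $\cH=\cH(J,\boldsymbol\gamma,\boldsymbol d,\bar{\boldsymbol d},B)$ consists of the functions $h_J\circ\dots\circ h_1$ on $[0,1]^l$ in which each of the $d_i$ components of $h_i$ depends on $\bar d_i$ arguments and lies in the H\"older ball of smoothness $\gamma_i$ and radius $B$, on a cube with endpoints bounded by $B$. We take $B\ge2$. The \emph{smoothness ratio} of $\cH$ is
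\[
\alpha=\min_i\ \bar\gamma_i/\bar d_i,\qquad \bar\gamma_i=\gamma_i\prod_{j>i}(\gamma_j\wedge1).
\]
\end{definition}

If $\alpha>1/2$, the members of $\cH$ are uniformly H\"older continuous with exponent $\prod_i(\gamma_i\wedge1)>1/2$. Indeed, this product is either $1$ or $\bar\gamma_i$ for the first $i$ with $\gamma_i<1$.

\medskip\noindent
\textbf{Notations of Deep Neural Networks.} A network is $g_{\mathbf W}(z)=W_L\phi(W_{L-1}\cdots\phi(W_1\tilde z))$, where $\tilde z=(z^\top,1)^\top$ and $\phi$ applies the ReLU and appends a $1$. All entries of $\mathbf W$ lie in $[-1,1]$ and all hidden widths equal $N$. The depth satisfies $C_1\log N\le L\le\log^2N$, with $C_1$ as in (N3) below. Let $\cQ_k$ be the space of polynomials on $[0,1]^l$ of degree less than $k$ in each variable, with $\cQ_0=\{0\}$. Throughout, $0\le k\le N^{o(1)}$. For a fixed $M>0$, define
\[
\size(g)=\min\{\|\mathbf W\|_0:\ g-g_{\mathbf W}\in\cQ_k\},\qquad
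\cG_s=\{g:\ \|g\|_\infty\le M,\ \size(g)\le s\}.
\]
The case $k=0$ is the sparse network class of \cite{feng}. Each $\cG_s$ is compact in the supremum norm. We use three facts.
\begin{enumerate}
\item[(N1)] If $|t|\le1$ and $p\in\cQ_k$, then $\size(tg+p)\le\size(g)$. Also $\size(g+g')\le\size(g)+\size(g')+1$ when the right side is at most $N$. To see this, place the networks side by side and move one output bias into a constant hidden neuron.
\item[(N2)] The class $\cG_s$ has an $N^{-2}$-net in the supremum norm of log-cardinality at most $CH_s$, where $H_s=(s+k^l+1)L\log N$. For networks this is Lemma 5 of \cite{sh}. The polynomial part lies in a $k^l$-dimensional ball of radius $M+(l+1)(N+1)^L$.
\item[(N3)] There is $C_1=C_1(\cH)$ with the following property. If $h\in\cH$, $N^{-1}\le\delta\le1/2$ and $C_1L\delta^{-1/\alpha}\le N$, then some network with at most $C_1L\delta^{-1/\alpha}$ nonzero weights is within $\delta$ of $h$ in the supremum norm. This is the approximation bound in the proof of Theorem 1 of \cite{sh}, with identity layers added at the input.
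\end{enumerate}

\section{Statistical Perspective}

Let $f(\cdot|v)$ be the conditional density of $\varepsilon$, and put
\[
\varphi^*(Z)=\frac{\E[f(0|V)X\mid Z]}{\E[f(0|V)\mid Z]},\qquad \tilde X=X-\varphi^*(Z),
\]
\[
\Sigma_1=\E[\tilde X\tilde X^\top],\qquad \Sigma_2=\E[f(0|V)\tilde X\tilde X^\top],\qquad
T_N=\tfrac12\Sigma_2^{-1}\PN[\sgn(\varepsilon)\tilde X].
\]

\begin{assumption}
Fix $c_0\ge48$ and $0<M_0<M$. The model $\mathscr P$ consists of the distributions \eqref{plm} with the following properties.
\begin{enumerate}
\item[(A1)] $V\in[0,1]^{d+l}$, $\E\operatorname{Var}(X|Z)\succeq c_0^{-1}I$, and $\|\beta_0\|_\infty\vee\|g_0\|_\infty\le M_0$.
\item[(A2)] The density $f(\cdot|v)$ has median zero and is bounded by $c_0$. On $[-1/c_0,1/c_0]$ it is $c_0$-Lipschitz and at least $1/c_0$.
\item[(A3)] The function $g_0$ and the coordinates of $\varphi^*$ belong to a class $\cH$ of ratio $\alpha>1/2$.
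\end{enumerate}
\end{assumption}

These conditions imply $\Sigma_2\succeq c_0^{-2}I$. We study two estimators, both with $\|\beta\|_\infty\le M$:
\begin{align}
&\text{minimize } L_N(\beta,g)\text{ over } g\in\cG_s, &&S\le s\le2S,\quad S\approx N^{\kappa},\quad 0<\kappa<\tfrac12;\tag{C}\\
&\text{minimize } L_N(\beta,g)+\lambda\size(g)\text{ over }g\in\textstyle\bigcup_s\cG_s, &&C_2L\log N/N\le\lambda\le N^{-1/2}.\tag{P}
\end{align}
Here $C_2$ is a sufficiently large constant. Define
\[
\rho^2=(3C_1L/S)^{2\alpha}+H_S/N\quad\text{for (C)},\qquad
\rho^2=(\lambda L)^{2\alpha/(2\alpha+1)}\quad\text{for (P)}.
\]
In both cases $N^{-1/2}\ll\rho\ll1$. For functions $\Delta$ and $u$ of $V$, the \emph{score} is $\Psi_\Delta(u)=\PN[\sgn(\varepsilon-\Delta)u]$.

\begin{lemma}\label{uniform}
Assume (A2). Let $\mathcal F$ be a class of functions of $V$, bounded by a constant, that has an $N^{-2}$-net in the supremum norm of log-cardinality at most $H$, where $H\ge\log N$. Put $\omega=H/N$ and fix a function $u_0$ of $V$ with $|u_0|\le1$. With probability at least $1-Ce^{-H}$, for all $\Delta\in\mathcal F$, all $\eta\ge0$ and all bounded $u$:
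\begin{enumerate}
\item[(a)] $c\|\Delta\|^2-C\omega\le\PN(|\varepsilon-\Delta|-|\varepsilon|)\le C(\|\Delta\|^2+\omega)$;
\item[(b)] $\PN\mathbf 1\{|\varepsilon-\Delta|\le\eta\}\lesssim\eta+\omega$;
\item[(c)] $\PN\mathbf 1\{|\varepsilon|\le|\Delta|\}\lesssim\|\Delta\|+\omega$ and $\PN[|\Delta|\mathbf 1\{|\varepsilon|\le|\Delta|\}]\lesssim\|\Delta\|^2+\omega$;
\item[(d)] $\Psi_\Delta(u_0)=\Psi_0(u_0)-2P[f(0|V)\Delta u_0]+O(\|\Delta\|^2+\sqrt{\omega\|\Delta\|}+\omega)$;
\item[(e)] $\PN|\varepsilon-\Delta-u|\le\PN|\varepsilon-\Delta|-\Psi_\Delta(u)+C\|u\|_\infty(\|u\|_\infty+\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convex function $x\mapsto\E(|\varepsilon-x|-|\varepsilon|\mid V)$ vanishes at $0$ together with its derivative, and its second derivative is $2f(x|V)$. Hence it lies between $cx^2$ and $Cx^2$ on bounded sets. Moreover,
\begin{equation}\label{meansign}
\E(\sgn(\varepsilon-x)\mid V)=-2f(0|V)x+O(x^2),
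\end{equation}
and an interval of length $2\eta$ has conditional probability at most $2c_0\eta$. These facts control the means in (a)--(d).

The five summands in (a)--(d), the last being $\{\sgn(\varepsilon-\Delta)-\sgn\varepsilon\}u_0$, are bounded. Their variances are at most constant multiples of $\|\Delta\|^2$, $\eta$, $\|\Delta\|$, $\|\Delta\|^2$ and $\|\Delta\|$. By Bernstein's inequality, each deviation is at most $C(\sqrt{\omega\cdot\text{variance}}+\omega)$ outside an event of probability $2e^{-3H}$. Take a union bound over the net and over $\eta\in\{1/N,2/N,\dots,1\}$, using $|\Delta|+N^{-2}$ in place of $|\Delta|$ in (c). The bounds extend to $\mathcal F$ by continuity in (a) and by monotonicity in (b) and (c). In (d), passing to a net point changes only an $O(\omega)$ fraction of the signs, by (b).

Finally, (e) follows from (b) and the inequality $|e-u|\le|e|-\sgn(e)u+2|u|\mathbf 1\{|e|\le|u|\}$.
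\end{proof}

Applied to a network class, part (d) leaves a remainder of order $\rho^{3/2}$, which would force $\alpha>1$. We avoid this by conditioning. Take a grid of mesh $N^{-2}$ in $[-M,M]^d$. For each grid point $\beta$, let $g_\beta$ minimize the criterion with $\beta$ held fixed. We choose $g_\beta$ as a measurable function of $(Y_i-\beta^\top X_i,Z_i)_{i\le N}$ only. Given a minimizer $(\hat\beta,\hat g)$, let $\check\beta$ be a nearest grid point to $\hat\beta$, and set
\[
\check g=g_{\check\beta},\qquad \check\Delta=(\check\beta-\beta_0)^\top X+\check g-g_0,\qquad \Psi=\Psi_{\check\Delta}.
\]
The pair $(\check\beta,\check g)$ minimizes the criterion up to $dN^{-2}$.

\begin{theorem}\label{expansion}
W.h.p., every minimizer of (P), and every minimizer of (C) for every $s\in[S,2S]$, satisfies $\|\hat g-g_0\|\lesssim\rho$ and
\begin{equation}\label{bahadur}
\hat\beta-\beta_0=T_N+\tfrac12\Sigma_2^{-1}\Psi(\varphi^*)+O\big(\rho^2+\sqrt{\rho\log N/N}\big).
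\end{equation}
Moreover, $\|\check\Delta\|\lesssim\rho$, parts (a)--(c) and (e) of Lemma \ref{uniform} hold at $\check\Delta$ with $\omega\lesssim\rho^2$, and
\begin{equation}\label{radial}
\Psi(\check g)\le\Psi(g_0)+C\rho^2.
\end{equation}
\end{theorem}

\begin{proof}
Write $\xi=\beta-\beta_0$. For every $s\ge0$, apply Lemma \ref{uniform} to the functions
\[
\Delta=\xi^\top X+g-g_0\quad\text{and}\quad\bar\Delta=|g-g_0|+\|\xi\|_1,\qquad \|\beta\|_\infty\le M,\ g\in\cG_s,
\]
with $H=CH_s$. The failure probabilities sum to $o(1)$.

We first prove the rate. Compare any $dN^{-2}$-minimizer $(\beta,g)$ with $(\beta_0,g^*)$, where $g^*$ approximates $g_0$ as in (N3) with $\delta=\rho$. For (C), part (a) gives $\|\Delta\|\lesssim\rho$. For (P), the penalty absorbs the term $C\size(g)L\log N/N$ because $C_2$ is large. Since $\lambda L\rho^{-1/\alpha}=\rho^2$ and $\lambda(k^l+1)\le\rho^2$, we obtain $\|\Delta\|^2+\lambda\size(g)\lesssim\rho^2$. In both cases $H_{\size(g)}/N\lesssim\rho^2$. By (A1), $|\xi|\lesssim\|\Delta\|$, so $\|g-g_0\|$ and $\|\bar\Delta\|$ are $O(\rho)$.

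Each coordinate of $\check\beta$ can be moved by $\pm1/N$, so part (e) yields $|\Psi(X)|\lesssim\rho^2$. By convexity and part (a),
\[
\Psi(\check\Delta)\le\PN(|\varepsilon|-|\varepsilon-\check\Delta|)\le C\rho^2.
\]
These two bounds prove \eqref{radial}.

We now expand $\Psi(\tilde X)$. Fix a grid point $\beta$, and put
\[
R=\varepsilon-\xi^\top X,\qquad a=\sgn\{R-(g_\beta-g_0)(Z)\}-\sgn R.
\]
Given $(R_i,Z_i)_{i\le N}$, the numbers $a_i$ are fixed. The vectors $\tilde X_i$ are then independent, with means $\bar X(R_i,Z_i)$, where
\[
\bar X(r,z)=\frac{\E[\tilde Xf(r+\xi^\top X|V)\mid Z=z]}{\E[f(r+\xi^\top X|V)\mid Z=z]}.
\]
Since $\E[\tilde Xf(0|V)|Z]=0$ and $\tilde X$ is bounded, (A2) gives $|\bar X(r,z)|\lesssim|r|+\|\xi\|_1$. By Hoeffding's inequality and a union bound over the polynomially many grid points and budgets, w.h.p.
\[
|\PN[a(\tilde X-\bar X)]|\lesssim\sqrt{\PN[a^2]\log N/N}
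\]
for all of them. Now take $\beta=\check\beta$. If $a\ne0$, then $|R|\le|\check g-g_0|$, so $|\varepsilon|\le\bar\Delta$ and $|\bar X|\lesssim\bar\Delta$. Part (c) therefore gives $\PN[a^2]\lesssim\rho$ and $|\PN[a\bar X]|\lesssim\rho^2$.

It remains to treat $\PN[\sgn(R)\tilde X]$. For this we apply part (d) to the class $\{\xi^\top X\}$, where $H=C\log N$. As $\E[f(0|V)\tilde XX^\top]=\Sigma_2$, we conclude that
\[
\Psi(\tilde X)=\PN[\sgn(\varepsilon)\tilde X]-2\Sigma_2(\check\beta-\beta_0)+O\big(\rho^2+\sqrt{\rho\log N/N}\big).
\]
Substituting $\Psi(\tilde X)=\Psi(X)-\Psi(\varphi^*)$ proves \eqref{bahadur}.
\end{proof}

\begin{remark}
The proof in \cite{feng} treats $\Psi(\varphi^*)$ as negligible. No first-order condition makes this term vanish, because its size depends on the feasible set. We bound it in the next section.
\end{remark}

\section{Optimization Perspective}

\subsection{The Price of a Weight}

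Let $\Lambda(s)$ be the optimal value of (C) with budget $s$. Define the \emph{price}
\[
\mu=\rho^2\log N/S\quad\text{for (C)},\qquad \mu=\lambda\quad\text{for (P)}.
\]
Call $s\in[S,2S]$ \emph{regular} if $\Lambda(s)-\Lambda(s+m)\le\mu m$ for all $1\le m\le S$.

\begin{theorem}\label{price}
Let $\vartheta=(2\alpha-1)/(4\alpha)$. W.h.p., all but $O(S/\log N)$ budgets in $[S,2S]$ are regular. W.h.p., every minimizer of (P), and every minimizer of (C) with a regular budget, satisfies
\begin{equation}\label{main}
|\hat\beta-\beta_0-T_N|\lesssim\frac{\sqrt{\mu L}}{(k+1)^{\vartheta}}+\rho^2\log N+\sqrt{\rho\log N/N}.
\end{equation}
\end{theorem}

\begin{proof}
We first count the irregular budgets. Take the smallest one, $s$, with a violating $m$. Remove $[s,s+m)$ and repeat. The removed intervals are disjoint and cover all irregular budgets, and $\Lambda$ drops by more than $\mu m$ from $s$ to $s+m$. Their total length is therefore at most $\{\Lambda(S)-\Lambda(3S)\}/\mu$. By Lemma \ref{uniform}(a) and (N3), $\Lambda(S)-\Lambda(3S)\lesssim\rho^2$. This proves the first claim.

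Put $\bar m=3C_1L\rho^{-1/\alpha}$. Then $\mu\bar m\lesssim\rho^2\log N$ and $\size(\check g)+\bar m=o(N)$, and for (C) we have $\bar m\le S$. For (P), and for (C) with a regular budget,
\begin{equation}\label{gain}
L_N(\check\beta,g)\ge L_N(\check\beta,\check g)-\mu m-dN^{-2}
\qquad\text{for } g\in\cG_{\size(\check g)+m},\quad 0\le m\le\bar m.
\end{equation}

We next bound the score in one direction. Let $\size(u)+1\le m\le\bar m$ and $a=\|u\|_\infty>0$. Take $t=\min\{1,\sqrt{\mu m}/a\}$ and
\[
g=(1-ta/M)\check g+tu.
\]
Then $\|g\|_\infty\le M$ and $\|g-\check g\|_\infty\le2ta$. By (N1), $g$ is admissible in \eqref{gain}. Combining \eqref{gain} with Lemma \ref{uniform}(e) and dividing by $t$ gives
\begin{equation}\label{one}
\Psi(u)\le\frac aM\Psi(\check g)+C\big(a\sqrt{\mu m}+\mu m+a\rho^2\big).
\end{equation}
If $u\in\cQ_k$, the same argument with $t=1/(Na)$ proves \eqref{one} with $m=0$.

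We now chain. Let $h$ be $g_0$ or a coordinate of $\pm\varphi^*$, and put $\delta_*=\min\{(M-M_0)/7,1/2\}$. For $k\ge1$, Jackson's theorem gives $p\in\cQ_k$ with $\|h-p\|_\infty\le Ck^{-1/2}$. If this bound is at most $\delta_*$, call it $\delta_0$. Otherwise, and when $k=0$, set $p=0$ and $\delta_0=\delta_*$. In either case $\rho\le\delta_0\lesssim(k+1)^{-1/2}$.

Let $\delta_j=2^{-j}\delta_0$, let $j^*$ be the last index with $\delta_j\ge\rho$, and let $h_j$ approximate $h$ within $\delta_j$ as in (N3). Then
\[
h=p+\sum_{j=0}^{j^*}u_j+v,\qquad u_0=h_0-p,\quad u_j=h_j-h_{j-1},\quad v=h-h_{j^*}.
\]
These functions satisfy
\[
\|u_j\|_\infty\lesssim\delta_j,\qquad \size(u_j)+1\le3C_1L\delta_j^{-1/\alpha}\le\bar m,\qquad
\|p\|_\infty+\sum_j\|u_j\|_\infty\le\|h\|_\infty+6\delta_* .
\]
The function $v$ is nonrandom and $\|v\|_\infty\le2\rho$. Hence Hoeffding's inequality and Lemma \ref{uniform}(c) give, w.h.p.,
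\[
|\Psi(v)|\le|\Psi_0(v)|+4\rho\,\PN\mathbf 1\{|\varepsilon|\le|\check\Delta|\}\lesssim\rho^2.
\]
Because $\alpha>1/2$, we have $\sum_j\delta_j^{1-1/(2\alpha)}\lesssim(k+1)^{-\vartheta}$. Summing \eqref{one} over $p$ and the $u_j$ yields
\begin{equation}\label{chain}
\Psi(h)\le\frac{\|h\|_\infty+6\delta_*}{M}\,\Psi(\check g)_++C\mathcal E,\qquad
\mathcal E=\frac{\sqrt{\mu L}}{(k+1)^{\vartheta}}+\rho^2\log N.
\end{equation}
For $h=g_0$ the coefficient in \eqref{chain} is at most $1-\delta_*/M$, so \eqref{radial} forces $\Psi(\check g)_+\lesssim\mathcal E$. Applying \eqref{chain} to the coordinates of $\pm\varphi^*$ now gives $|\Psi(\varphi^*)|\lesssim\mathcal E$. Theorem \ref{expansion} completes the proof.
\end{proof}

\begin{remark}
A budget drawn uniformly from $[S,2S]$ is regular w.h.p. So is the budget that minimizes $\max_{1\le m\le S}\{\Lambda(s)-\Lambda(s+m)\}/m$. Neither choice requires knowing $\mu$.
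\end{remark}

\subsection{Constrained Approach}

Our lower bounds use the following \emph{Gaussian design}. Take $d=1$, $\beta_0=0$ and $X=\varphi(Z)+U$, where $1/4\le\varphi\le3/4$. The variables $Z\sim\mathrm{Unif}[0,1]^l$, $U\sim\mathrm{Unif}[-1/4,1/4]$ and $\varepsilon\sim\mathcal N(0,1)$ are independent. In this design $\varphi^*=\varphi$.

\begin{theorem}\label{constrained}
The estimator (C) has the following properties.
\begin{enumerate}
\item[(i)] W.h.p., for every regular budget,
\[
|\hat\beta-\beta_0|\le(\log N)^C\big(N^{-1/2}+s^{-\alpha-1/2}\big).
\]
\item[(ii)] Let $\alpha>1/2$ and $\delta>0$, and let $\tau\ge\alpha$ be an integer. There are a class $\cH$ of ratio $\alpha$ and a prior $\Pi$ on Gaussian designs in $\mathscr P$, neither depending on $N$, with the following property. For every sequence $s\approx N^\kappa$ with $0<\kappa(\alpha+1/2+\delta)<1/2$,
\[
\int P\big(\text{some minimizer has }|\hat\beta-\beta_0|\le s^{-\alpha-1/2-\delta}\big)\,d\Pi(P)\longrightarrow0.
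\]
Under $\Pi$, the function $\varphi^*$ also belongs to a fixed composition class of ratio $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Up to powers of $\log N$, we have $\sqrt{\mu L}\le\rho/\sqrt S\le S^{-\alpha-1/2}+N^{-1/2}$ and $\rho^2\le S^{-2\alpha}+S/N$. Since $\alpha>1/2$ and $\kappa<1/2$, part (i) follows from \eqref{main}. We prove (ii) in five steps.

\emph{Step 1: the prior.} Fix an integer
\begin{equation}\label{dim}
n>\max\Big\{\frac{2\alpha+4\tau+3}{\delta},\ \frac{\alpha+1}{\alpha-1/2}\Big\}.
\end{equation}
Put $l=n+1$ and write $z=(z_0,z')$ with $z'\in[0,1]^n$. Let $\chi_j$ and $\tilde\chi_j$ be rescaled copies of two fixed smooth bumps with values in $[0,1]$. The first is supported in the middle third of $(1/(j+1),1/j)$. The second equals one there and is supported in the whole open interval. Their derivatives of order $r$ are $O(j^{2r})$. Set
\[
K_j=2^j,\qquad m_j=K_j^n,\qquad t_j=m_j^{-1/2}K_j^{-\alpha l-1},\qquad A_j=K_j^{-4\tau-1}.
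\]
For $w\in\{1,\dots,K_j\}^n$, let $\psi_{j,w}(z)=\chi_j(z_0)\cos(2\pi w^\top z')$. These functions are orthogonal, with squared norms $\nu_j\asymp j^{-2}$. Draw independently $\theta_{j,w}\sim\mathrm{Unif}[-t_j,t_j]$, $a_j\sim\mathrm{Unif}[0,A_j]$ and a uniform index $w_j$. For a large constant $j_0$, define
\[
g_0=\sum_{j\ge j_0}\sum_w\theta_{j,w}\psi_{j,w},\qquad
\varphi=\frac12+\sum_{j\ge j_0}a_j\psi_{j,w_j}.
\]
Since $m_jt_j\le K_j^{-1}$, we have $\|g_0\|_\infty\le M_0\wedge1$. Also $|\varphi-1/2|\le1/4$.

We can write $\varphi(z)=G(z_0,h(z))$, where
\[
h(z)=\sum_j\tilde\chi_j(z_0)K_j^{-2}w_j^\top z',\qquad
G(x,y)=\frac12+\sum_ja_j\chi_j(x)\cos(2\pi K_j^2y).
\]
For large $j_0$, the $C^{\tau l}$ norm of $h$ and the $C^{2\tau}$ norm of $G-1/2$ are as small as we wish. So $\varphi$ lies in the two-layer class with $\bar{\boldsymbol d}=(l,2)$ and $\boldsymbol\gamma=(\tau l,2\tau)$, whose ratio is $\tau$. Let $\cH$ be the corresponding class with $\boldsymbol\gamma=(\alpha l,2\tau)$. It has ratio $\alpha$, and it contains $\varphi$ and the unit ball of $C^{\alpha l}$.

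The Salem--Zygmund inequality \cite[Chapter 6]{kahane} gives
\[
\E\Big\|\sum_w\theta_{j,w}\cos(2\pi w^\top z')\Big\|_\infty\lesssim t_j\sqrt{jm_j}.
\]
By Bernstein's inequality for trigonometric polynomials, the $j$th block of $g_0$ has expected $C^{\alpha l}$ norm $O(j^CK_j^{-1})$. For large $j_0$, these norms therefore sum to at most one on an event $E$ of probability at least $1/2$. Let $\Pi$ be the law conditioned on $E$. It suffices to prove, under the unconditioned law, that the event in (ii) intersected with $E$ has vanishing probability.

\emph{Step 2: one block.} Let $H=CH_s$, and take the first $j$ with $m_j\ge H\log N$. Drop the subscript $j$ and write $w^*=w_j$. Then
\[
g_0=g^\circ+\sum_w\theta_w\psi_w,\qquad X=X^\circ+a\psi_{w^*},
\]
where $g^\circ$ and $X^\circ$ do not involve block $j$. We condition on all other blocks. On $E$ we have $g^\circ\in\cH$, which we assume from now on. Put
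\[
b=s^{-\alpha-1/2-\delta},\qquad \omega=Cm\log N/N,\qquad \varrho^2=(L/s)^{2\alpha}+\omega.
\]
Then $m\approx s$, $\nu\approx1$, $\varrho\approx s^{-\alpha}$, $t\approx s^{-\alpha-1/2-(\alpha+1)/n}$ and $A\approx s^{-(4\tau+1)/n}$. By \eqref{dim} and the condition on $\kappa$,
\begin{equation}\label{scales}
\omega\ll N^{-1/2}\ll b\ll At,\qquad m\omega\ll1,\qquad \varrho^2\ll t,\qquad bA\varrho/\sqrt m\ll(At)^2.
\end{equation}
For $\theta\in[-t,t]^m$, consider the auxiliary problem
\[
\Phi(\theta)=\min_{|\beta|\le b,\ g\in\cG_s}\PN\Big|\varepsilon+g^\circ+\sum_w\theta_w\psi_w-\beta X^\circ-g\Big|.
\]
Choose a minimizer $(\beta_\theta,g_\theta)$ measurably, and set
\[
\Delta_\theta=\beta_\theta X^\circ+g_\theta-g^\circ-\sum_w\theta_w\psi_w,\qquad D_w=\Psi_{\Delta_\theta}(\psi_w).
\]
All these objects are independent of $(a,w^*)$.

\emph{Step 3: uniform bounds.} Apply Lemma \ref{uniform}, with covariate $(X^\circ,Z)$, to all functions of the form $\beta X^\circ+g-g^\circ-\sum_w\theta_w\psi_w$. Their net has log-cardinality at most $N\omega$. Compare the minimizer with $\beta=0$ and an approximant of $g^\circ$. Since $mt^2\le m^{-2\alpha}$, this gives $\|\Delta_\theta\|\lesssim\varrho$ for all $\theta$. We also have, with probability tending to one and for all $\theta$,
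\begin{equation}\label{fluct}
D_w=P[\sgn(\varepsilon-\Delta_\theta)\psi_w]+\zeta_w,\qquad |\zeta|\lesssim\sqrt\omega.
\end{equation}
Indeed, for a unit vector $v$, the function $\sum_wv_w\psi_w$ has $L^2$ norm at most $1$ and supremum norm at most $\sqrt m$. Bernstein's inequality, over the net and a $1/2$-net of the unit sphere, gives the bound $C(\sqrt\omega+\sqrt m\,\omega)$. Leaving the net costs $C\sqrt m\,\omega$ by Lemma \ref{uniform}(b), and $m\omega\le1$. This proves \eqref{fluct}.

Bessel's inequality and \eqref{fluct} give $|D|\lesssim\varrho$. The function $\Phi$ is Lipschitz, and Lemma \ref{uniform}(e) shows that wherever it is differentiable,
\begin{equation}\label{grad}
|\nabla\Phi(\theta)|\le|D|+C\sqrt m\,\omega\lesssim\varrho.
\end{equation}
The event used in this step depends only on $(Z_i,U_i,\varepsilon_i)_{i\le N}$. We condition on a sample in it.

\emph{Step 4: the auxiliary fit misses most components.} By \eqref{meansign} and \eqref{fluct},
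\[
D_w=2f(0)\nu(\theta_w-c_w)+O(\varrho^2)+\zeta_w,\qquad
c_w=\nu^{-1}P[(\beta_\theta X^\circ+g_\theta-g^\circ)\psi_w].
\]
For a fixed vector $c$, the number of $w$ with $|\theta_w-c_w|\le t/\log N$ is a sum of independent indicators with mean at most $m/\log N$. By Chernoff's bound it exceeds $6m/\log N$ with probability at most $2^{-6H}$. The functions $\beta X^\circ+g$ have an $N^{-2}$-net of size at most $e^H$. A union bound shows that, with probability tending to one, the fitted vector satisfies $|\theta_w-c_w|\ge t/(2\log N)$ for all but $6m/\log N$ indices.

The index $w^*$ is uniform and independent of these quantities, and $\sqrt{\omega/m}\approx N^{-1/2}$. By Markov's inequality and \eqref{scales}, with probability tending to one,
\begin{equation}\label{atom}
c\nu t/\log N\le|D_{w^*}|\le\varrho\log N/\sqrt m.
\end{equation}
Now $\Psi_{\Delta_\theta}(X)=\Psi_{\Delta_\theta}(X^\circ)+aD_{w^*}$, where $a$ is uniform on $[0,A]$ and independent of the rest. Outside a further event of probability $2/\log N$,
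\begin{equation}\label{bigscore}
|\Psi_{\Delta_\theta}(X)|\ge\sigma:=c\nu At/\log^2N\approx At.
\end{equation}

\emph{Step 5: comparison of optimal values.} In the original problem, try $(\beta_\theta+\eta,g_\theta)$, where $|\eta|$ is a small constant times $\sigma$ and $\eta$ has the sign of $\Psi_{\Delta_\theta}(X)$. Its residual is $\varepsilon-\Delta_\theta-u$ with $u=\beta_\theta a\psi_{w^*}+\eta X$. By Lemma \ref{uniform}(e), \eqref{scales}, \eqref{atom} and \eqref{bigscore},
\begin{equation}\label{better}
\Lambda(s)\le\Phi(\theta)+bA|D_{w^*}|-|\eta|\sigma+C(|\eta|+bA)(|\eta|+bA+\omega)\le\Phi(\theta)-c\sigma^2.
\end{equation}

With probability tending to one, $|\theta_{w^*}|\le t-bA$. On that event, a pair $(\beta,g)$ with $|\beta|\le b$ has original loss at least $\Phi(\theta-\beta a\,\mathbf e_{w^*})$, where $\mathbf e_w$ denotes a coordinate vector. This is at least $\Phi(\theta)-I$, with
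\[
I=\int_{-bA}^{bA}|\partial_{w^*}\Phi(\theta+x\mathbf e_{w^*})|\,dx.
\]
Since $\theta$ is uniform on the cube, Fubini's theorem and \eqref{grad} give
\[
\E\big[I\,\mathbf 1\{|\theta_{w^*}|\le t-bA\}\big]\le\frac{2bA}{m}\sum_w\E|\partial_w\Phi(\theta)|\lesssim\frac{bA\varrho}{\sqrt m}\ll\sigma^2.
\]
Thus $I=o_P(\sigma^2)$. In view of \eqref{better}, with probability tending to one no pair with $|\beta|\le b$ is optimal.
\end{proof}

\begin{remark}
Let $1/(4\alpha)<\kappa<1/(2\alpha+1)$, and take $\delta$ small. Theorem \ref{expansion} gives $\|\hat g-g_0\|=o_P(N^{-1/4})$. Part (ii) shows that, for $\Pi$-almost every fixed $P$, $\sqrt N|\hat\beta-\beta_0|\to\infty$ in probability along a subsequence. Assumption (A4) of \cite{feng} bounds $s$ only from above. With $k=0$, $L\asymp\log N$ and zero penalty, this is therefore a counterexample to Theorem 3 of that paper as stated.

It also shows that any overestimate of $\alpha$ can destroy root-$N$ consistency. For example, let $\alpha=2$ and use the budget $N^{1/6}$ recommended for ratio $5/2$. The nuisance error is at most about $N^{-1/3}$, while the error of the slope can be nearly $N^{-5/12}$.
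\end{remark}

\subsection{Penalized Approach}

Sparsity penalties with $\lambda\approx N^{-1}$ choose the size automatically and attain $r_N$ up to logarithms; see Ohn and Kim (2022) \cite{ok}. They still leave a bias.

\begin{theorem}\label{penalized}
For (P), $|\hat\beta-\beta_0|\lesssim\sqrt{\lambda L}$ w.h.p. Conversely, let $d=1$. For every class $\cH$ there are $c,C>0$ such that, if $k\le(\log N)^c$, then along some sequence of Gaussian designs in $\mathscr P$,
\[
|\hat\beta-\beta_0|\ge c(k+1)^{-C}\sqrt{\lambda L}
\]
with probability tending to one. This bound exceeds $N^{-1/2}$ by a diverging factor. For $k=0$, both $g_0$ and $\varphi^*$ can be taken affine.
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{main}, because $\rho^2\ll\sqrt{\lambda L}$ and $N\lambda L\gtrsim\log^3N$.

For the lower bound, let $q$ be the shifted Legendre polynomial of degree $k+1$ in the first coordinate of $z$. It satisfies $\|q\|_\infty=1$ and $\|q\|^2=1/(2k+3)$, and it is orthogonal to $\cQ_k$ and to constants. Its $r$th derivative is $O((k+1)^{2r})$. With small constants $c'$, take
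\[
\varphi=\tfrac12+Aq,\quad A=c'(k+1)^{-2\lceil\gamma_1\rceil},\qquad g_0=\theta q,\quad\theta=c'\sqrt{\lambda L}.
\]
Both functions belong to $\cH$: put them in the first layer and use identities afterwards. Choose $c$ so small that $k^l=o(L)$ and $\sqrt N\theta A\|q\|^2\to\infty$.

Let $\hat\Delta=\hat\beta X+\hat g-g_0$. Comparison with $(\beta,g)=(0,0)$ and Lemma \ref{uniform}(a) give
\[
\|\hat\Delta\|^2+\lambda\size(\hat g)\lesssim\theta^2+\lambda(k^l+1).
\]
Hence $\|\hat\Delta\|\lesssim\theta$ and $\size(\hat g)<L$. A network with fewer than $L$ nonzero weights has an empty layer and is constant. So $\hat g\in\cQ_k+\mathbb R$, and $\|\hat g\|_\infty\lesssim(k+1)^l\|\hat g\|\to0$.

Apply Lemma \ref{uniform} with $\omega=CH_L/N\approx N^{-1}$. Part (e) and optimality in $\beta$ give $\Psi_{\hat\Delta}(X)=O(\omega)$. Unless $k=0$ and $\hat g=0$, adding a small constant does not increase $\size(\hat g)$, so $\Psi_{\hat\Delta}(1)=O(\omega)$ as well. Put $u=X$ in the exceptional case and $u=X-1/2$ otherwise. In both cases $P[\hat gu]=0$, $P[Xu]=P[u^2]\le1$ and $P[g_0u]=\theta A\|q\|^2$. Part (d), applied to both choices of $u$, gives
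\[
\hat\beta\,P[u^2]=\theta A\|q\|^2+O_P\big(N^{-1/2}+\theta^2+\sqrt{\omega\theta}+\omega\big).
\]
The remainder is $o_P(\theta A\|q\|^2)$, which proves the claim.
\end{proof}

\subsection{Augmented Approach}

The largest term in the chaining sum comes from the coarsest approximation of $\varphi^*$. It is therefore enough to make the coarse directions free.

\begin{theorem}\label{normal}
There is a constant $C_3=C_3(\alpha)$ with the following property. Let $(\log N)^{C_3}\le k\le N^{o(1)}$. Consider (P) with $\lambda\le\log^4N/N$, or (C) with $S\ge N^{1/(2\alpha+1)}$ and a budget that is regular w.h.p. Then
\[
\hat\beta-\beta_0=T_N+o_P(N^{-1/2})
\]
uniformly over $\mathscr P$, and for each $P\in\mathscr P$,
\[
\sqrt N(\hat\beta-\beta_0)\leadsto\mathcal N\big(0,\tfrac14\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}\big).
\]
In particular, take (P) with
\[
L=\lfloor\log^2N\rfloor,\qquad\lambda=\log^4N/N,\qquad k=\lceil e^{\sqrt{\log N}}\rceil.
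\]
This one estimator has the above limit, and satisfies $\|\hat g-g_0\|\lesssim r_N\log^3N$ w.h.p., for every composition class with $\alpha>1/2$.
\end{theorem}

\begin{proof}
In both cases $N\mu L$ is bounded by a power of $\log N$ depending only on $\alpha$, and $\rho^2\ll N^{-1/2}$. For large $C_3$, every term on the right of \eqref{main} is thus $o(N^{-1/2})$. The variable $\sgn(\varepsilon)$ is a fair sign independent of $V$, so the central limit theorem applies to $T_N$ with the stated covariance. The displayed tuning meets all requirements for any fixed class once $N$ is large. It gives $\rho\le r_N\log^3N$.
\end{proof}

\begin{remark}
The covariance is the one proposed in \cite{feng}, with a missing factor $1/4$ restored. The polynomials are guaranteed to approximate $\varphi^*$ only to accuracy $N^{-o(1)}$, far too little for the product bound of linear sieves. The remaining scales are controlled by the optimality of the network. Theorem \ref{constrained}(ii) also covers the augmented class, so the exponent $1/(2\alpha+1)$ in Theorem \ref{normal} cannot be lowered.
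\end{remark}

\begin{remark}
The results concern global minimizers, whereas the proximal algorithms of \cite{feng} come with guarantees only for stationary points. The exponent in Theorem \ref{constrained} is sharp over all classes of ratio $\alpha$, and the dimension in the lower bound grows as $\delta$ decreases. One case is settled only up to logarithms. For (C) with $k=0$ and $S\ge N^{1/(2\alpha+1)}$, the error at regular budgets is at most $N^{-1/2}(\log N)^C$. We do not decide whether that estimator is exactly asymptotically normal.
\end{remark}

\end{document}
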